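\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Convergence of Safe Reinforcement Learning with Multi-Step
Policy Evaluation: A Short Proof by Policy Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-step policy evaluation is the basis of the safe reinforcement
learning (RL) algorithm of Zhang \emph{et al.} for nonlinear systems
with time-varying constraints. Convergence of such iterations is
usually derived from a uniqueness theorem for the Bellman equation or
from a convergence theorem for value iteration. This paper gives a
short proof that needs neither. Running the computed policies in
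reverse order produces an input sequence whose cost is at most the
current value. This one sequence identifies the limit of the values and
of the policies. Under the original hypotheses, we obtain monotonicity
and an exact formula for the limit, with or without discounting. The
formula shows that the limit is optimal if and only if the initial
value function satisfies a tail condition. The original statement omits
this condition, and an example shows that it is false without it. The
condition holds automatically for the usual initializations.
\end{abstract}

\begin{IEEEkeywords}
Safe reinforcement learning, multi-step policy evaluation, optimistic
policy iteration, convergence.
\end{IEEEkeywords}

\section{Introduction}

Many reinforcement learning (RL) methods for optimal control alternate
between evaluating a policy for a few steps and improving it. In
dynamic programming this scheme is called modified or optimistic policy
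iteration~\cite{puterman}, and in adaptive control it appears as
multi-step heuristic dynamic programming~\cite{luo}. Zhang \emph{et
al.}~\cite{zhang} combined multi-step policy evaluation (MPE) with a
barrier force-based control policy (BCP) to handle time-varying
constraints. Their main result, \cite[Theorem~1]{zhang}, asserts that
the value iterates decrease, and that the values and the policies
converge to the optimal ones.

Monotonicity is easy, and the work lies in identifying the limit.
Earlier proofs do so in three ways.
(i) The first uses contraction~\cite{puterman}. It is designed for
discounted problems with bounded costs, while~\cite{zhang} allows
unbounded costs and no discounting.
(ii) The second shows that the limit solves the Bellman equation.
In~\cite{zhang,tanzanakis} this solution is then taken to be the
optimal value, although the equation can have several solutions.
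Bertsekas~\cite{bertsekas17,bertsekas18} completes the route with
uniqueness theorems, which rest on Strauch's theory of nonnegative
costs~\cite{strauch}.
(iii) The third squeezes the iterates between the optimal value and an
auxiliary value iteration. The shortest version known to us is that of
Peng, Stachurski, and Yang~\cite{peng}. Assuming that every policy
operator is globally stable, they obtain in turn a fixed point of the
Bellman operator, an optimal policy, convergence of value iteration,
and convergence of the multi-step iteration. The multi-step results
in~\cite{bertsekas17,bertsekas18,peng} concern the values, so the
policies need a further argument.

This work compares the iterates directly with the costs of input
sequences. It makes two contributions.

(i) We prove the convergence theorem from the definitions, with no
fixed-point argument, no auxiliary iteration, and no prior existence
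result for optimal policies. A single construction, the replay of the
computed policies, handles both values and policies.

(ii) The same proof determines exactly when the theorem holds. As
printed, its optimality claim is false for some initial value
functions. We prove it for every initial value function for which the
values do converge to the optimum, and give simple sufficient
conditions.

Section~II states the control problem, and Section~III recalls the
algorithm and defines the replay. Section~IV contains the results.
Section~V gives counterexamples and a comparison with earlier proofs,
and Section~VI concludes. The main proof is in the appendix.

\textbf{Notation:} We write $\mathbb N=\{0,1,\dots\}$ and
$\|x\|_Q^2=x^\top Qx$. Value functions take values in $[0,+\infty]$.
Inequalities and limits of functions are pointwise. For an operator
$T$, its $l$-fold composition is $T^l$.

\section{Problem Formulation}

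This section recalls the setting of~\cite{zhang} and describes the
optimal value in terms of input sequences.

\subsection{System Model and Barrier Cost}

Consider the system
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad
u_k\in\mathcal U_k\subseteq\mathbb R^m.
\end{equation}
Since the constraints vary with time, we include time in the state and
write $s=(k,x)$ and $F(s,u)=(k+1,f(x,u))$. The stage cost is
\begin{equation}
\bar r(s,u)=\|x\|_Q^2+\|u\|_R^2+\mu\mathcal B_k(x)+\mu\mathcal B_k(u),
\end{equation}
where $Q,R\succ0$, $\mu>0$, and $\mathcal B_k(x)$ and $\mathcal B_k(u)$
are the barrier functions of the state and control constraints at time
$k$. The discount factor is $\gamma\in(0,1]$.

\begin{assumption}[Model]\label{as:model}
The map $f$ is continuous, each $\mathcal U_k$ is nonempty and closed,
and the barrier functions are lower semicontinuous with values in
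$[0,+\infty]$.
\end{assumption}

This contains the setting of~\cite{zhang}, where $f$ is smooth,
$\mathcal U_k\ni0$ is defined by non-strict $C^2$ inequalities, and the
relaxed barriers are taken to be continuous and nonnegative.

\subsection{Control Objective}

A \emph{plan} from $s=(k,x)$ is a sequence $a=(a_0,a_1,\dots)$ with
$a_l\in\mathcal U_{k+l}$. Its states are $s_0=s$ and
$s_{l+1}=F(s_l,a_l)$. Its partial and total costs are
\begin{equation}
C_N(a)=\sum_{l=0}^{N-1}\gamma^l\bar r(s_l,a_l),\qquad
C(a)=\sup_N C_N(a).
\end{equation}
The optimal value is $\bar J^*(s)=\inf_aC(a)$, taken over all plans
from $s$. Since $s$ includes time, every plan is generated by a
feedback policy, so minimizing over policies gives the same value. The
set of optimal inputs is
\begin{equation}\label{eq:Ustar}
U^*(s)=\argmin_{u\in\mathcal U_k}
\big\{\bar r(s,u)+\gamma\bar J^*(F(s,u))\big\}.
\end{equation}
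The expression in braces is the infimum of $C(a)$ over the plans with
$a_0=u$. Hence
\begin{equation}\label{eq:first}
C(a)=\bar J^*(s)\quad\Longrightarrow\quad a_0\in U^*(s).
\end{equation}
In~\cite{zhang}, $u^*(s)$ is defined as \emph{the} minimizer
in~\eqref{eq:Ustar}. We use this symbol when the minimizer is unique.

\section{Safe RL Iteration and Policy Replay}

This section writes the algorithm with operators and introduces the one
construction used in the proof.

\subsection{Iteration with BCP and MPE}

The BCP has the form
$u=v+\rho\nabla\mathcal B_k(v)+K\nabla\mathcal B_k(x)$, and the policy
update minimizes over the triples $(v,\rho,K)$ with $u\in\mathcal U_k$.
The objective depends on the triple only through $u$, and $(v,0,0)$
gives $u=v$. The update is therefore a minimization over
$\mathcal U_k$.

For the $i$th policy $u^i$, with $u^i(s)\in\mathcal U_k$, define
\begin{equation}
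(T_iJ)(s)=\bar r(s,u^i(s))+\gamma J\big(F(s,u^i(s))\big).
\end{equation}
This operator is monotone: $J\le J'$ implies $T_iJ\le T_iJ'$. Given
$u^0$, $\bar J^0$, and an integer $L\ge1$, the iteration
of~\cite[Algorithm~1]{zhang} is
\begin{subequations}\label{eq:alg}
\begin{align}
\bar J^{i+1}&=T_i^L\bar J^i,\label{eq:eval}\\
u^{i+1}(s)&\in\argmin_{u\in\mathcal U_k}
\big\{\bar r(s,u)+\gamma\bar J^{i+1}(F(s,u))\big\}.\label{eq:improve}
\end{align}
\end{subequations}
As in~\cite{zhang}, the minimum is understood to be attained (but see
Remark~\ref{rem:inexact}), and we write $V^i=T_i\bar J^i$. Ties may be
broken arbitrarily.

\subsection{Replay of the Computed Policies}

\begin{definition}[Replay plan]\label{def:replay}
The $i$th replay plan $a^i$ from $s$ is the input sequence obtained by
applying $u^i$ for one step, then each of $u^{i-1},\dots,u^0$ for $L$
steps, and then $u^0$ forever.
\end{definition}

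The first input of $a^i$ is $u^i(s)$, and the proof will show that its
cost is at most $V^i(s)$. Thus $a^i$ links the $i$th policy to the
$i$th value.

\section{Theoretical Results}

We first state the convergence theorem, and then verify its tail
condition for the usual initializations.

\subsection{Convergence of Values and Policies}

\begin{definition}[Tail condition]\label{def:tail}
The tail of a plan $a$ is
\begin{equation}
\theta(a)=\liminf_{N\to\infty}\gamma^N\bar J^0(s_N).
\end{equation}
The tail condition holds at $s$ if there is a sequence of plans from
$s$ along which $C\to\bar J^*(s)$ and $\theta\to0$.
\end{definition}

\begin{theorem}[Convergence]\label{thm:main}
Let Assumption~\ref{as:model} hold and let $\bar J^0\ge T_0\bar J^0$.
Then the iteration~\eqref{eq:alg} has the following properties at every
$s$.
\begin{enumerate}[(i)]
\item $\bar J^{i+1}(s)\le V^i(s)\le\bar J^i(s)$ for all $i$.
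\item The values converge, and
\begin{equation}\label{eq:limit}
\lim_{i\to\infty}\bar J^i(s)=\inf_a\{C(a)+\theta(a)\}.
\end{equation}
Thus, when $\bar J^*(s)<\infty$, we have $\bar J^i(s)\to\bar J^*(s)$ if
and only if the tail condition holds at $s$.
\item If $\bar J^i(s)\to\bar J^*(s)<\infty$, then the sequence $u^i(s)$
is bounded and all its cluster points lie in $U^*(s)$. In particular,
$u^i(s)\to u^*(s)$ when the minimizer in~\eqref{eq:Ustar} is unique.
\end{enumerate}
\end{theorem}
\textbf{Proof}. The proof is given in the appendix. \hfill$\square$

\begin{remark}
Part (i) is claim (i) of~\cite[Theorem~1]{zhang}. Parts (ii) and (iii)
give its claim (ii), with the two qualifications that
Section~\ref{sec:examples} shows to be unavoidable. The additional
hypothesis in~\cite{zhang}, that the barrier stays finite for $L$ steps
under $u^0$, is not needed. By (i) and~\eqref{eq:limit},
$\bar J^*\le\bar J^i\le\bar J^0$, so $\bar J^*$ is finite wherever
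$\bar J^0$ is. Where $\bar J^*(s)=\infty$, every iterate already equals
$\bar J^*(s)$ and every input is optimal.
\end{remark}

\begin{remark}\label{rem:inexact}
The proof applies unchanged if $u^{i+1}(s)$ is merely no worse than
$u^i(s)$ in~\eqref{eq:improve} and within $\varepsilon_i>0$ of the
infimum, where $\varepsilon_i\to0$. Such a choice always exists.
\end{remark}

\subsection{Verification of the Tail Condition}

\begin{proposition}[Usual initializations]\label{prop:tail}
The tail condition holds at every $s$ with $\bar J^*(s)<\infty$ in each
of the following cases:
\begin{enumerate}[(a)]
\item $\gamma<1$ and
$\bar J^0(k,x)\le c\,(1+\|x\|^2+\mathcal B_k(x))$ for a constant $c$;
\item $\gamma=1$ and $\bar J^0(k,x)\to0$ as $(k,x)\to(\infty,0)$.
\end{enumerate}
\end{proposition}
\textbf{Proof}. It suffices to show that $\theta(a)=0$ whenever
$C(a)<\infty$. Write $s_N=(k+N,z_N)$. The terms of the convergent
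series $C(a)$ tend to zero, so $\gamma^N\|z_N\|^2\to0$ and
$\gamma^N\mathcal B_{k+N}(z_N)\to0$. In case (a) we also have
$\gamma^N\to0$, and in case (b) we have $z_N\to0$. In both cases
$\gamma^N\bar J^0(s_N)\to0$. \hfill$\square$

\begin{remark}
Case (a) covers bounded and quadratic initial values. It also covers
the critic $W_{c1}^\top\sigma_c(x)+W_{c2}\mathcal B_k(x)$
of~\cite{zhang}, whose basis functions $\sigma_c$ are assumed there to
be bounded. Case (b) covers every time-invariant $\bar J^0$ that is
continuous and zero at the origin.
\end{remark}

\section{Examples and Discussions}\label{sec:examples}

Some condition on $\bar J^0$ is needed for every system. Indeed, adding
$c\gamma^{-k}$ with $c>0$ to $\bar J^0(k,x)$ preserves
$\bar J^0\ge T_0\bar J^0$ and adds $c\gamma^{-k}$ to every iterate. The
first example shows that requiring $\bar J^0$ to vanish at the origin
is not enough. The second concerns the policies.

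Both examples are scalar, time-invariant, and unconstrained, with zero
barriers and $\bar r=x^2+u^2$. For $L=1$, the objective
in~\eqref{eq:improve} is, by induction, continuous in $(x,u)$ and at
least $u^2$, so all minima are attained.

\subsection{A Stabilizing Initialization with a Nonoptimal Limit}

Let $f(x,u)=2x+\operatorname{arsinh}u$ and $\gamma=1/8$. This model is
smooth and globally Lipschitz. The policy $u^0(x)=-\sinh2x$ reaches the
origin in one step. Take its exact cost $\bar J^0(x)=x^2+\sinh^22x$, so
that $\bar J^0=T_0\bar J^0$. The zero input gives
$\bar J^*(x)\le\sum_l(4\gamma)^lx^2=2x^2$.

Put $W(x)=x^4/768$. Since $\sinh^2t\ge t^4/3$, we have $\bar J^0\ge W$.
Moreover, for all $x$ and $u$,
\begin{equation}\label{eq:W}
W(x)\le x^2+u^2+\gamma W(f(x,u)).
\end{equation}
If $|\operatorname{arsinh}u|\le|x|/4$, this holds because
$|f(x,u)|\ge7|x|/4$ and $(7/4)^4>8$. Otherwise it holds because
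$u^2\ge\sinh^2(x/4)\ge W(x)$. By~\eqref{eq:W}, $J\ge W$ implies
$T_iJ\ge W$. Hence, for all $i$ and $L$,
\[
\bar J^i(x)\ge x^4/768>2x^2\ge\bar J^*(x)\qquad\text{if }|x|\ge40.
\]

\subsection{Oscillation Between Optimal Inputs}

Let $f(x,u)=\frac x2\cos u$, $\gamma=L=1$, $u^0=0$, and
$\bar J^0=2x^2$. Theorem~\ref{thm:main} and
Proposition~\ref{prop:tail}(b) apply. From $x=4$, the plan
$(\pi/2,0,0,\dots)$ costs $16+\pi^2/4<19$, while every plan starting
with $0$ costs at least $20$. Thus $0\notin U^*(4)$. The problem is
even in $u$, so ties can be broken with $(-1)^iu^i(4)\ge0$. The only
possible limit of $u^i(4)$ is then $0$, which
Theorem~\ref{thm:main}(iii) excludes. Hence the policies need not
converge when the optimal input is not unique.

\subsection{Relation to Earlier Proofs}

\textbf{Borrowed ideas}. The induction for part (i) is the classical
one for modified policy iteration; see,
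e.g.,~\cite[Proposition~2.3]{peng}. The upper bound along a trajectory
is used in~\cite[Propositions~1 and~2]{bertsekas17}
and~\cite[Theorem~2]{granzotto}. Playing greedy policies in reverse
order comes from finite-horizon dynamic programming, and Scherrer and
Lesner~\cite{scherrer,lesner} used it to improve error bounds in
discounted problems. The compactness step is the direct method for the
existence of optimal controls, cf.~\cite{keerthi}. Cluster-point
results for value iteration go back to Sch\"al~\cite{schal}. Conditions
on the discounted terminal value are also classical,
see~\cite{kamihigashi}. The closest result to~\eqref{eq:limit} that we
know is~\cite[Proposition~4.3]{bertsekas18}, which identifies the
limit, for certain classes of initial functions, as the optimal cost
over a class of stable policies.

\textbf{Simplifications}. What is added here is the use of the replay
plans as a minimizing sequence. For the values, the single
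inequality~\eqref{eq:replay} matches the elementary upper bound.
Compared with~\cite{bertsekas17}, this removes the proof that the limit
solves the Bellman equation and the appeal to the theorem that
$\bar J^*$ is its smallest nonnegative solution. Compared
with~\cite{peng}, it removes the construction of a fixed point and of
an optimal policy, the analysis of value iteration, and the comparison
of the two iterations. (Those steps serve a more general class of
models in~\cite{peng}.) For the policies, the limit is taken in the
explicit finite sums $C_N$. Consequently, no continuity or uniform
convergence of the functions $\bar J^i$ has to be established.

\section{Conclusions}

This paper gave a short, self-contained proof of the convergence of
safe RL with multi-step policy evaluation. Replaying the computed
policies in reverse order yields the exact limit of the values and,
when that limit is optimal, the optimality of the limiting inputs. The
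tail condition missing from the original statement is necessary and
sufficient, and it holds for the usual initializations. The analysis
concerns the exact iteration and does not address its actor-critic
approximation.

\appendix[Proof of Theorem~\ref{thm:main}]

(i) \textbf{Monotonicity}. Suppose that $T_i\bar J^i\le\bar J^i$, as is
assumed for $i=0$. Since $T_i$ is monotone, $T_i^l\bar J^i$ is
nonincreasing in $l$. Using~\eqref{eq:improve} for the first
inequality, we get
\[
V^{i+1}\le T_i\bar J^{i+1}=T_i^{L+1}\bar J^i
\le\bar J^{i+1}\le V^i\le\bar J^i.
\]
This chain contains $T_{i+1}\bar J^{i+1}\le\bar J^{i+1}$, so (i)
follows by induction. In particular, $\bar J^i$ and $V^i$ decrease to a
common limit $\bar J^\infty\le\bar J^0$.

(ii) \textbf{Values}. For $i\ge1$, every $s$, and every
$u\in\mathcal U_k$, \eqref{eq:improve} gives
$V^i(s)\le\bar r(s,u)+\gamma\bar J^i(F(s,u))$. Letting $i\to\infty$
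with $s$ and $u$ fixed gives
$\bar J^\infty(s)\le\bar r(s,u)+\gamma\bar J^\infty(F(s,u))$. Apply
this $N$ times along any plan $a$ and use $\bar J^\infty\le\bar J^0$:
\begin{equation}\label{eq:upper}
\bar J^\infty(s)\le C_N(a)+\gamma^N\bar J^0(s_N).
\end{equation}
In the other direction, $T_0^M\bar J^0\le\bar J^0$ for every $M$. Hence
\eqref{eq:eval} and Definition~\ref{def:replay} give, with $N=1+iL+M$,
\begin{align}
V^i(s)&=\big(T_iT_{i-1}^L\cdots T_0^L\bar J^0\big)(s)\notag\\
&\ge\big(T_iT_{i-1}^L\cdots T_0^LT_0^M\bar J^0\big)(s)\notag\\
&=C_N(a^i)+\gamma^N\bar J^0(s^i_N),\label{eq:replay}
\end{align}
where $s^i_N$ is the $N$th state of the replay plan $a^i$. Taking the
lower limit as $N\to\infty$ in~\eqref{eq:upper} and~\eqref{eq:replay}
yields
\begin{equation}\label{eq:squeeze}
\begin{split}
\bar J^\infty(s)&\le\inf_a\{C(a)+\theta(a)\}\\
&\le C(a^i)+\theta(a^i)\le V^i(s).
\end{split}
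\end{equation}
Since $V^i(s)\to\bar J^\infty(s)$, this proves~\eqref{eq:limit}. The
equivalence with the tail condition follows because
$C(a)\ge\bar J^*(s)$ and $\theta(a)\ge0$ for every plan.

(iii) \textbf{Policies}. By~\eqref{eq:squeeze}, for every $l$,
\[
\gamma^l\|a^i_l\|_R^2\le C(a^i)\le V^i(s)\to\bar J^*(s)<\infty.
\]
So each sequence $(a^i_l)_i$ is bounded, including $a^i_0=u^i(s)$. Let
$u$ be a cluster point of $u^i(s)$. A diagonal argument gives a
subsequence along which $a^i_l\to a_l$ for every $l$, with $a_0=u$. The
limit $a$ is a plan because the sets $\mathcal U_{k+l}$ are closed. By
Assumption~\ref{as:model}, $C_N$ is a lower semicontinuous function of
the first $N$ inputs. Hence, along this subsequence,
\[
C_N(a)\le\liminf_iC_N(a^i)\le\bar J^*(s)\qquad\text{for every }N.
\]
Thus $C(a)=\bar J^*(s)$, and $u\in U^*(s)$ by~\eqref{eq:first}. If
$U^*(s)=\{u^*(s)\}$, the bounded sequence $u^i(s)$ has only this
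cluster point and therefore converges to it. \hfill$\square$

\end{document}
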